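# Nearest and farthest Voronoi cells via inversion and dilation

Claude

*Autonomous unpublished manuscript*

**Abstract** Goberna, Ridolfi and Vera de Serio derived the geometry, robustness and stability of nearest and farthest Voronoi cells in $\mathbb{R}^n$ from the theory of linear semi-infinite systems. We give a shorter proof that needs only textbook convexity and treats both kinds of cell together. The idea is to dilate the sites and the cell about the generator. As in their work, the set of sites is arbitrary in the geometric results and finite in those on robustness and stability. One hypothesis of their lower semicontinuity result turns out to be superfluous. Their results on the failure of upper semicontinuity are proved for $n\ge 2$, and shown to be false for $n=1$.

**Key words** Voronoi cells – Inversion – Robust feasibility – Semicontinuity

**Mathematics Subject Classification (2010)** 52A20, 15A39, 68U05

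## 1 Introduction

A Voronoi cell is cut out by one linear inequality per site, so infinitely many sites give rise to a linear semi-infinite system (LSIS). Voigt and Weis [11] used this fact to decide when a nearest cell is a polyhedron. The LSIS approach was developed for nearest cells in [6] and for their stability in [7], while farthest cells of infinite sets were described in [4].

Goberna, Ridolfi and Vera de Serio [5] brought the two kinds of cell together and added results on uncertain sites. Their paper does not single out one main theorem, and its Theorems 1–7 are quoted from earlier literature. We take as its main result the contribution highlighted in its abstract and introduction, namely the theory of Voronoi cells in its Propositions 1–11. We prove all eleven, subject to the correction for $n=1$ explained in Remark 1. The separate application to subdifferentials is not considered.

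The gain is concentrated in three places.

- **The locally Farkas-Minkowski property** [5, Proposition 7]. The proof in [5] has two cases. It uses a closedness result from [6], the existence theorem for LSIS, a closedness criterion for sums of cones, and a dimension formula for LSIS. Our Theorem 2 needs one separation argument for both cells.
- **Robustness** [5, Propositions 8 and 9]. The proof in [5] rests on a general formula for the radius of robust feasibility. In Theorem 3 we project the generator onto a polytope, which gives the exact radius. Corollary 1 recovers the bound of [5].
- **Stability** [5, Propositions 10 and 11]. The proof in [5] invokes a general upper semicontinuity theorem. For the negative part it translates the sites along an asymptotic direction and estimates the effect, and the farthest case is left as analogous. In Theorem 4 we dilate the sites instead. The perturbed cell is then known exactly, and no estimate is needed.

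The remaining statements, [5, Propositions 1–6], are our Theorem 1 and Proposition 1. Several of them already had short proofs. We prove them too, so that nothing depends on [5] or on LSIS theory.

Inversion entered the study of Voronoi diagrams with Brown [1]. We use it as Voigt and Weis [11] do for nearest cells, and their paper contains the nearest-cell parts of Theorem 1(i)–(iii). Coradiance of farthest cells and their relation to the normal cone come from [4], and Proposition 1(i) comes from [6]. The exact robustness radius, left open in [5], is the subject of [8] and [10]. We have not seen the full texts of these two works and claim no priority for its value. Our contribution is the common treatment of both cells through Lemma 1.

Section 2 contains the notation and that lemma. Section 3 deals with fixed sites, Section 4 with uncertain ones, and Section 5 concludes.

## 2 Preliminaries

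We write $x'y$ for the scalar product, $0_n$ for the origin and $B_n$ for the closed unit ball. For a convex set $X$, $0^+X$ is its recession cone and $N_X(s)$ its normal cone at $s\in X$. The polar cone of a set $Y$ is $Y^\circ=\{u: y'u\le 0\ \forall y\in Y\}$. A set $X$ is *coradiant* with respect to $s$ if $s+\lambda(x-s)\in X$ whenever $x\in X$ and $\lambda\ge1$.

We use the following standard facts [9, §§8, 11, 14, 17, 19].

- A point outside a nonempty closed convex set can be strongly separated from it.
- For convex $X$ and $s\in X$, $N_X(s)=\{0_n\}$ if and only if $s\in\operatorname{int}X$.
- A nonempty closed convex set $X$ is bounded if and only if $0^+X=\{0_n\}$.
- The convex hull of a compact set is compact.
- $Y^{\circ\circ}=\operatorname{cl}\operatorname{cone}Y$, and the polar of a polyhedral cone is polyhedral.

Let $T\subset\mathbb{R}^n$ contain the *generator* $s$ and at least one other site. The *nearest* and *farthest Voronoi cells* of $s$ are

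$$V_T(s)=\{x:\|x-s\|\le\|x-t\|\ \ \forall t\in T\},\qquad F_T(s)=\{x:\|x-s\|\ge\|x-t\|\ \ \forall t\in T\}.$$

We abbreviate them to $V$ and $F$, and put $N=N_{\operatorname{conv}T}(s)$. In all proofs except that of Corollary 1, we translate so that $s=0_n$.

The inversion $t\mapsto t^*=2t/\|t\|^2$ is a continuous involution of $\mathbb{R}^n\setminus\{0_n\}$. Let $A=\{t^*:t\in T\setminus\{0_n\}\}$, so that $N=T^\circ=A^\circ$. Since

$$\|x\|^2-\|x-t\|^2=2t'x-\|t\|^2=\|t\|^2\big((t^*)'x-1\big),$$

both cells have the form

$$C=\{x:\theta(a'x-1)\le0\ \ \forall a\in A\},\tag{1}$$

with $\theta=1$ for $C=V$ and $\theta=-1$ for $C=F$. Up to translation and positive factors, (1) is the linear representation used in [5].

**Lemma 1 (Dilation)** *Let $s=0_n$, $x\in C$ and $\lambda>0$.*

*(i) The corresponding cell for the sites $\lambda T$ is $\lambda C$.*

*(ii) If $\theta(\lambda-1)<0$, then $\lambda x$ satisfies every inequality in (1) strictly. If, moreover, $s$ is isolated in $T$, then $\lambda x\in\operatorname{int}C$.*

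*(iii) If $\theta(\lambda-1)>0$, $s$ is isolated in $T$ and $x\in\operatorname{bd}C$, then $\lambda x\notin C$.*

*Proof.* (i) All distances are multiplied by $\lambda$.

(ii) For every $a\in A$,

$$\theta\big(a'(\lambda x)-1\big)=\lambda\theta(a'x-1)+\theta(\lambda-1)\le-|\lambda-1|.$$

If $s$ is isolated, then $A$ is bounded, so all points near $\lambda x$ satisfy (1).

(iii) Otherwise (ii), applied to the point $\lambda x$ and the factor $1/\lambda$, gives $x\in\operatorname{int}C$. $\square$

## 3 Deterministic Voronoi cells

In this section $T$ may be infinite.

**Theorem 1 (Geometry of the cells)**

*(i) $V$ and $F$ are closed and convex, and are polyhedra if $T$ is finite. Moreover $0^+V=N$, and $0^+F=-N$ if $F\ne\emptyset$.*

*(ii) $V$ is bounded if $s\in\operatorname{int}\operatorname{conv}T$, and unbounded if $s\in\operatorname{bd}\operatorname{conv}T$.*

*(iii) If $V$ or $F$ is a nonempty polyhedron, then $\operatorname{cl}\operatorname{cone}(T-s)$ is polyhedral.*

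*(iv) If $T$ is convex, then $V$ is a cone with apex $s$. Whenever $V$ is such a cone, $V=s+N$.*

*(v) Let $F\neq\emptyset$. Then $T$ is bounded, and $s$ is an exposed, hence extreme, point of $\operatorname{conv}T$. The cell $F$ is unbounded, is coradiant with respect to $s$, and is not a cone with apex $s$. Moreover $F\subsetneq s-N$ and $\dim F=\dim N$.*

*Proof.* (i) The first sentence is clear from (1). A ray from $x\in C$ in the direction $u$ stays in $C$ exactly when $\theta a'u\le0$ for all $a\in A$. So $0^+C=\theta N$.

(ii) By (i), $V$ is bounded if and only if $N=\{0_n\}$.

(iii) The recession cone $\theta N$ of a nonempty polyhedron is polyhedral. Hence so is $N^\circ=\operatorname{cl}\operatorname{cone}T$.

(iv) Clearly $N\subset V$. Let $x\in V$, $a\in A$ and $\lambda\ge1$. If $T$ is convex, then $\lambda a\in A$. If $V$ is a cone, then $\lambda x\in V$. In either case $\lambda a'x\le1$ for all $\lambda\ge 1$, so $a'x\le0$. Thus $V=N$.

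(v) Take $x\in F$. Then $T\subset x+\|x\|B_n$. Also $t'x\ge\|t\|^2/2>0$ for $t\in T\setminus\{0_n\}$, so $x$ exposes $0_n$ in $\operatorname{conv}T$. Coradiance is Lemma 1(ii). Since $F$ is closed and $0_n\notin F$, it is not a cone with apex $0_n$, and coradiance makes it unbounded. Finally, (i) and (1) give

$$x-N\subset F\subset(-N)\setminus\{0_n\},$$

which proves the last two claims. $\square$

**Proposition 1 (Possible shapes)**

*(i) Every closed convex set $X\ne\mathbb{R}^n$ containing $s$ equals $V_T(s)$ for some $T$.*

*(ii) A nonempty farthest cell can be a translate of $\mathbb{R}^n_+$, but is never the sum of a compact set and a linear subspace.*

*Proof.* (i) Let $A=\{a\ne0_n:a'x\le1\ \forall x\in X\}$. For $y\notin X$, choose $b$ and $\beta$ with $\sup_{x\in X}b'x<\beta<b'y$. Then $\beta>0$, because $0_n\in X$, and $b/\beta\in A$ excludes $y$. So $X$ is the set (1) with $\theta=1$, and we take $T=\{0_n\}\cup\{a^*:a\in A\}$.

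(ii) With $e_1,\dots,e_n$ the standard basis, the sites $0_n,2e_1,\dots,2e_n$ give $F=(1,\dots,1)+\mathbb{R}^n_+$.

Suppose now that $F=D+L\neq\emptyset$, with $D$ compact and $L$ a subspace, and fix $a\in A$. The function $x\mapsto a'x$ is bounded below on $F$. It therefore vanishes on $L$ and is bounded on $F$. But for $x\in F$ and $\lambda\ge1$ we have $\lambda x\in F$ and $a'(\lambda x)\ge\lambda$, a contradiction. $\square$

This settles the eleven families of sets in [5, Proposition 2]. All of them occur among nearest cells, by (i). The translated orthant belongs to three of them: the polyhedra, the full-dimensional sets, and the sums of a compact convex set and a closed convex cone. The other eight consist of sums of a compact convex set and a subspace, so they contain no farthest cell.

A consistent linear system is *locally Farkas-Minkowski* (LFM) if every valid inequality that defines a supporting hyperplane of its solution set follows from a finite subsystem. An index is a *carrier* if its inequality is an equality at every solution.

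**Theorem 2 (Locally Farkas-Minkowski property)** *Let $s$ be isolated in $T$, and let $C$ be $V$ or a nonempty $F$. Then the system (1) has no carrier index and $\dim C=n$. If $T$ is also closed, the system is LFM.*

*Proof.* The first assertion is Lemma 1(ii).

Let $T$ be closed. The bounded set $A$ satisfies $\operatorname{cl}A\subset A\cup\{0_n\}$, by continuity of the inversion. The set $Q=\operatorname{conv}\operatorname{cl}A$ is compact, and $\theta(a'x-1)\le0$ for all $a\in Q$ and $x\in C$.

Write the supporting inequality as $\theta(b'x-\beta)\le0$, with $b\neq0_n$ and $b'x_0=\beta$ for some $x_0\in C$. It is strict at the interior point $\lambda x_0$ of Lemma 1(ii). Hence $\theta(\lambda-1)\beta<0$, that is, $\beta>0$, and we may assume $\beta=1$.

Suppose that $b\notin Q$. Separation gives $d$ and $\gamma$ such that

$$\theta(a'd-\gamma)\le0<\theta(b'd-\gamma)\qquad\forall a\in Q.$$

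Take $c>|\gamma|$ and $x=(d+cx_0)/(\gamma+c)$. For every vector $v$,

$$(\gamma+c)(v'x-1)=(v'd-\gamma)+c\,(v'x_0-1).$$

Taking $v\in A$ shows that $x\in C$. Taking $v=b$ shows that $x$ violates the supporting inequality, a contradiction.

So $b\in Q$. The supporting inequality is therefore a convex combination of finitely many inequalities of (1) and possibly the one with $a=0_n$. The latter can occur only if it is valid on $C$, and then it holds everywhere. $\square$

In particular, both dimension formulas of [5, Proposition 7] reduce to $\dim C=n$.

## 4 Uncertain Voronoi cells

From now on the generator $s$ is fixed, and the other sites have nominal positions $\bar t_1,\dots,\bar t_m\ne s$, with $m\ge1$. We write $\overline T=\{s,\bar t_1,\dots,\bar t_m\}$.

### 4.1 Robust farthest cells

For $r=(r_1,\dots,r_m)\in\mathbb{R}^m_+$, let

$$\mathcal T(r)=\{s\}\cup\bigcup_{i=1}^m(\bar t_i+r_iB_n).$$

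Let $p$ be the point of $\operatorname{conv}\{\bar t_1,\dots,\bar t_m\}$ nearest to $s$, and put $\delta=\|p-s\|$.

**Theorem 3 (Radius of robustness)** *One has*

$$\max_i r_i<\delta\ \Longrightarrow\ F_{\mathcal T(r)}(s)\ne\emptyset\ \Longrightarrow\ \min_i r_i\le\delta .$$

*Moreover, $F_{\overline T}(s)\neq\emptyset$ if and only if $\delta>0$. In that case $\delta$ is the supremum of the common radii that keep the cell nonempty.*

*Proof.* Let $\rho=\max_ir_i<\delta$. As $p$ is a projection of $0_n$, we have $p'\bar t_i\ge\delta^2$ for all $i$. Hence $p't\ge\delta(\delta-\rho)>0$ on the balls $\bar t_i+r_iB_n$. Their union is bounded, so for large $\lambda$ we have $2t'(\lambda p)\ge\|t\|^2$ on all of $\mathcal T(r)$. Thus $\lambda p$ lies in the cell.

Next let $x\in F_{\mathcal T(r)}(0_n)$, so that $x\neq 0_n$, and put $w=x/\|x\|$. Every site $t$ satisfies $t'w\ge0$. For $t=\bar t_i-r_iw$ this reads $\bar t_i'w\ge r_i$. Hence $\delta\ge p'w\ge\min_ir_i$.

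Finally, $\delta>0$ gives $F_{\overline T}(0_n)\ne\emptyset$ by the first implication with $r=0_m$. Conversely, $x\in F_{\overline T}(0_n)$ gives $\bar t_i'x>0$ for all $i$, so $p\ne0_n$. $\square$

The sufficient condition in [5] is stated in terms of the set

$$E=\operatorname{conv}\Big\{\big(-2(\bar t_i-s),\ \|s\|^2-\|\bar t_i\|^2\big):i=1,\dots,m\Big\}+\mathbb{R}_+(0_n,1).$$

**Corollary 1 (The bound of [5])** *If $F_{\overline T}(s)\neq\emptyset$, then $d(0_{n+1},E)>0$. If $\|\bar t_i\|\le\mu$ and $0\le r_i\le1$ for all $i$, then*

$$\max_ir_i<\frac{d(0_{n+1},E)}{\sqrt{4\mu^2+4\mu+5}}\ \Longrightarrow\ F_{\mathcal T(r)}(s)\neq\emptyset .$$

*Proof.* The first $n$ coordinates show that $d(0_{n+1},E)\ge2\delta$, which gives the first claim.

For the second, it suffices to show that $\max_ir_i<\delta$. This is clear if $\delta>1$, so let $\delta\le1$. By convexity of $\|\cdot\|^2$, the set $E$ contains $(-2(p-s),\gamma)$ for every $\gamma\ge\|s\|^2-\|p\|^2$. Since $\|s\|\le\|p\|+\delta$ and $\|p\|\le\mu$, we may take $\gamma=(2\mu+1)\delta$. Therefore

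$$d(0_{n+1},E)\le\delta\sqrt{4+(2\mu+1)^2}=\delta\sqrt{4\mu^2+4\mu+5}.\qquad\square$$

For $s=(0,0)$ and $\bar t_1=(0,1)$, as in [5, Example 2], Theorem 3 gives the exact radius $1$, while Corollary 1 gives $2/\sqrt{13}$.

### 4.2 Continuity of the cell mappings

For $\tau=(t_1,\dots,t_m)\in(\mathbb{R}^n)^m$, let $\mathcal V(\tau)$ and $\mathcal F(\tau)$ be the nearest and farthest cells of $s$ for the sites $s,t_1,\dots,t_m$. Put $\bar\tau=(\bar t_1,\dots,\bar t_m)$.

A set-valued mapping $\mathcal C$ is *closed* if its graph is closed. It is *lower semicontinuous* (lsc) at $\bar\tau$ if each open set meeting $\mathcal C(\bar\tau)$ meets $\mathcal C(\tau)$ for all $\tau$ near $\bar\tau$. It is *upper semicontinuous* (usc) at $\bar\tau$ if each open set containing $\mathcal C(\bar\tau)$ contains $\mathcal C(\tau)$ for all $\tau$ near $\bar\tau$.

**Theorem 4 (Stability of both cells)** *Let $\mathcal C$ be $\mathcal V$ or $\mathcal F$, and assume that $C=\mathcal C(\bar\tau)$ is nonempty.*

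*(i) $\mathcal C$ is closed.*

*(ii) $\mathcal C$ is lsc at $\bar\tau$.*

*(iii) If $C$ is bounded, then $\mathcal C$ is usc at $\bar\tau$.*

*(iv) If $C$ is unbounded and $n\ge2$, then $\mathcal C$ is not usc at $\bar\tau$.*

*Thus, for $n\geq2$, $\mathcal V$ is usc at $\bar\tau$ exactly when $V_{\overline T}(s)$ is bounded, and $\mathcal F$ is never usc at $\bar\tau$ when $F_{\overline T}(s)\ne\emptyset$.*

*Proof.* (i) The graph is defined by the inequalities $\theta(\|x\|-\|x-t_i\|)\le0$, whose left-hand sides are continuous in $(\tau,x)$.

(ii) Let $W$ be open and $x\in W\cap C$. By Lemma 1(ii), some $\lambda x\in W$ satisfies these $m$ inequalities strictly at $\bar\tau$. It still satisfies them for $\tau$ near $\bar\tau$.

(iii) Nonempty farthest cells are unbounded, so $\mathcal C=\mathcal V$. Let $W\supset C$ be open. Intersecting it with a large open ball, we may assume that it is bounded. Suppose that $\tau_k\to\bar\tau$ and $\mathcal V(\tau_k)\not\subset W$. The convex set $\mathcal V(\tau_k)$ contains $0_n\in W$, so it meets the compact set $\operatorname{bd}W$. By (i), $C$ also meets $\operatorname{bd}W$. This is impossible, since $W$ is open and contains $C$.

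(iv) The complement of $C$ contains an open half-space, so both $C$ and its complement are unbounded. For $n\ge2$ the set $\{x:\|x\|>k\}$ is connected, and hence contains a point $x_k\in\operatorname{bd}C$. Put $\lambda_k=1+\theta/(2k)$ and $y_k=\lambda_kx_k$. By Lemma 1(i) and (iii),

$$y_k\in\mathcal C(\lambda_k\bar\tau)\setminus C .$$

Since $\|y_k\|\to\infty$, the set $W=\mathbb{R}^n\setminus\{y_1,y_2,\dots\}$ is open. It contains $C$ but none of the cells $\mathcal C(\lambda_k\bar\tau)$, although $\lambda_k\bar\tau\to\bar\tau$. $\square$

The segment argument in (iii) is standard for closed mappings with convex values. The choice of $W$ in (iv), as the complement of a divergent sequence, is the one made in [5], which follows [2] in selecting boundary points. The dilation replaces the construction of the perturbed sites and of the points $y_k$.

Statement (ii) removes the hypothesis $\operatorname{int}F_{\overline T}(s)\ne\emptyset$ from [5, Proposition 11(ii)]. By Theorem 2, that hypothesis holds whenever the cell is nonempty.

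**Remark 1** Propositions 10(iii) and 11(iii) of [5] carry no restriction on $n$, but they need $n\ge2$. For $n=1$, $s=0$ and one further site $t>0$, the cells are $]-\infty,t/2]$ and $[t/2,+\infty[$. Both are unbounded, and both depend upper semicontinuously on $t$. More generally, a nonempty cell on the line is an interval. Near $\bar\tau$, its infinite endpoints persist, and each finite endpoint is a maximum or minimum of a fixed collection of midpoints $(s+t_i)/2$. So for $n=1$ both mappings are usc at $\bar\tau$ whenever their value there is nonempty.

## 5 Conclusions

A general linear system may lack strict solutions, and perturbing its coefficients changes its solution set in ways that must be estimated. Voronoi systems have neither difficulty. Dilating a solution in one direction makes every inequality strict, and dilating the sites in the other enlarges the cell in an explicit way. The first fact gives coradiance, full dimension at an isolated generator and, for finitely many sites, lower semicontinuity. The second gives the failure of upper semicontinuity for unbounded cells of finitely many sites when $n\ge2$. For Voronoi cells, these observations and elementary convexity replace the general theory of [3] on which [5] is built.
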